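# Moment-Based Invariants of Prob-Solvable Loops: Tight Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Bartocci, Kovács and Stankovič derives the $k$th moments of a Prob-solvable loop with $m$ variables and updates of degree $d$ from roughly $B=k^m d^{m(m-1)/2}$ recurrences. We prove that, under the Strong Exponential Time Hypothesis (SETH), no algorithm computes these moments in time $B^{1-\varepsilon}$ times a polynomial in the input length. For every fixed $d\ge2$, this holds already for expected values of loops that toss one fair coin per iteration and have closed forms of size only $2^{O(m)}$. The bound applies to evaluating an expected value, to generating its closed form, and to checking an inequality invariant. A matching upper bound shows that the optimal time for all three tasks is $d^{(1/2\pm o(1))m^2}$. For affine loops with random coefficients, a fixed large number $m$ of variables, and size polynomial in $k$, we show that the optimal time under SETH is $k^{m\pm O(1)}$.

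## 1 Introduction

The variables of a probabilistic loop hold distributions, and a natural way to summarise them is to give their moments as functions of the loop counter $n$. Bartocci, Kovács and Stankovič [2] showed that such *moment-based invariants* can be generated automatically for *Prob-solvable loops*. Their algorithm sets up one recurrence for each monomial on which the requested moment depends. For $m$ variables, updates of degree at most $d$ and moments of order $k$, their termination theorem bounds the number of monomials, up to a factor depending on $m$, by
$$B=B(m,d,k)=k^m\,d^{\,m(m-1)/2}.$$

It is not clear from [2] whether this cost belongs to the problem or only to the method. Consider Fig. 1. In both (A) and (B), the expected value of $y_r$ is a polynomial in $n$ of degree $2^r-1$. For (B), we can find it in time $2^{O(r)}$ by running the loop and interpolating. For (A), the answer is about as short, yet the algorithm of [2] passes through $2^{(1/2-o(1))r^2}$ recurrences. One might hope to avoid most of them by using cumulants, generating functions or a more compact representation of mixed moments.

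```
(A) while true:             (B) while true:             (C) while true:
     f  := 1 [1/2] 0             f  := 1                     z  := ξ
     y1 := y1 + f                y1 := y1 + f                y1 := y1 + η1*z
     y2 := y2 + y1^2             y2 := y2 + y1^2             ...
     ...                         ...                         yp := yp + ηp*z
     yr := yr + y(r-1)^2         yr := yr + y(r-1)^2         x  := ζ1*y1 + ... + ζp*yp
```

**Fig. 1.** Three Prob-solvable loops, with all variables initially 0. In (C), the coefficients $\xi,\eta_i,\zeta_i$ are drawn independently in every iteration.

We show that, under SETH, no technique improves the worst-case exponent by a constant factor. Our hard loops resemble Fig. 1(A). They toss one fair coin per iteration, and every other assignment either overwrites a variable or adds to it. We call them *additive one-coin loops*. Their closed forms are much shorter than $B$, so the lower bound does not come from the size of the output. For quadratic updates, the coin raises the cost from $2^{O(m)}$ to $2^{(1/2\pm o(1))m^2}$.

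**Contributions.** (1) We turn the monomial count of [2] into a running time that is linear in $B$, up to lower-order factors (Theorem 1). (2) Under SETH, we prove matching lower bounds for additive one-coin loops of every degree $d\ge2$. For expected values, they hold even for checking an inequality invariant (Theorem 2). (3) Under SETH, we prove that the exponent of $k$ is optimal up to an additive constant already for the affine loops of Fig. 1(C), with finite distributions given in the input (Theorem 3).

## 2 Preliminaries

We write $\log$ for the binary logarithm.

### 2.1 Satisfiability and Vector Sums

SETH [7] asserts that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. The weaker Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-CNF satisfiability cannot be decided in time $O(2^{\varepsilon N})$.

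A CNF formula is *$\kappa$-sparse* if every clause has between 1 and $\kappa$ literals and every variable occurs in at most $\kappa$ clauses.

**Proposition 1 (Sparsification [8, 5]).** *For all $q$ and $\varepsilon>0$ there is a $\kappa$ such that every $q$-CNF formula with $N$ variables can be rewritten, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ $\kappa$-sparse formulas over the same variables.*

Hence SETH fails if, for one $\varepsilon>0$ and every $\kappa$, satisfiability of $\kappa$-sparse formulas is decidable in time $O(2^{(1-\varepsilon)N})$. ETH fails if it is decidable in time $2^{o(N)}$ for every $\kappa$.

The next lemma adapts the Subset Sum reduction of [1]. We need sparse vectors whose coordinates have prescribed ranges, so we include a proof.

**Lemma 1 (Vector sums).** *For all $\kappa$ and $\varepsilon>0$ there is an integer $C\ge2$ with the following property. Let $\varphi$ be a $\kappa$-sparse formula with $N\ge1$ variables, and let $R_1,\dots,R_r$ be positive integers with*
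$$\textstyle\sum_i\log R_i\ge(1+\varepsilon)N+Cr.$$
*In polynomial time one can compute $M\le\varepsilon N+2$ non-empty lists of vectors $(v_0,\dots,v_r)\in\mathbb Z^{r+1}$, of total length $\ell\le CN$, such that:*

1. *every vector has at most $C$ non-zero entries, $|v_0|\le C$, and $|v_i|<R_i$ for $i\ge1$;*
2. *$\varphi$ is satisfiable if and only if one can choose one vector from each list so that the sum is zero.*

*Proof.* Choose an integer $a\ge2/\varepsilon$ such that $b=a+\lceil\log(a\kappa)\rceil\le(1+\varepsilon)a$. Split the variables into $\lceil N/a\rceil$ *groups* of size at most $a$. Split the at most $\kappa N$ clauses into at most $\lceil N/a\rceil$ *bundles* of size at most $a\kappa$. A bundle meets at most $a\kappa^2$ groups, and a group $G$ meets $\lambda_G\le a\kappa$ bundles. We identify assignments to a group with integers in $[0,2^a)$.

Let $\mathbf e_0,\dots,\mathbf e_r$ be the unit vectors. A *slot* is a vector $2^{bj}\mathbf e_i$ with $i\ge1$ and $0\le j<\lfloor(\log R_i)/b\rfloor$. If $C\ge b$, there are at least $N/a$ slots, so each group $G$ can be given its own slot $\mathbf e_G$. We form two kinds of lists.

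- The list of a group $G$ contains $-\lambda_G(\alpha^2\mathbf e_0+\alpha\,\mathbf e_G)$ for every assignment $\alpha$ to $G$.
- The list of a bundle contains $\sum_G(\beta_G^2\mathbf e_0+\beta_G\mathbf e_G)$ for every assignment $(\beta_G)$ to the groups it meets that satisfies the bundle.

If some list is empty, then $\varphi$ is unsatisfiable, and we output the single list $(\mathbf e_0)$ instead. Otherwise all lists have bounded length, and the coefficient of every slot is less than $2^b$ in absolute value. This gives the size bounds and item 1, for a suitable $C$.

Choose one vector from each list, with values $\alpha_G$ for the groups and $\beta_{G,\Gamma}$ for the bundles $\Gamma$. In the sum, the coefficient of $\mathbf e_G$ is $\sum_\Gamma(\beta_{G,\Gamma}-\alpha_G)$, where $\Gamma$ ranges over the bundles meeting $G$. Its absolute value is less than $2^b$. Hence coordinates $1,\dots,r$ vanish if and only if all these coefficients vanish. In that case, coordinate 0 equals
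$$\sum_{G}\sum_\Gamma(\beta_{G,\Gamma}^2-\alpha_G^2)=\sum_G\sum_\Gamma(\beta_{G,\Gamma}-\alpha_G)^2 .$$
So the sum is zero exactly when all bundles agree with $(\alpha_G)$. This proves item 2. ∎

### 2.2 Chebyshev Polynomials

The Chebyshev polynomials are defined by $T_0=1$, $T_1=x$ and $T_{j+1}=2xT_j-T_{j-1}$. We use the following standard facts:

- $T_i\circ T_j=T_{ij}$ and $T_j(\cosh\theta)=\cosh(j\theta)$;
- $T_j$ maps $[-1,1]$ into itself;
- the absolute values of the coefficients of $T_j$ sum to at most $3^j$.

## 3 Programming Model: Additive Prob-Solvable Loops

**Prob-Solvable Loops.** As in [2], a loop has variables $x_1,\dots,x_m$ and repeats the updates
$$x_i:=a_ix_i+P_i(x_1,\dots,x_{i-1})\ \ [p_i]\ \ b_ix_i+Q_i(x_1,\dots,x_{i-1})$$
in the order $i=1,\dots,m$. The left branch is taken with probability $p_i$. Initial values and probabilities are rational. The polynomials $P_i,Q_i$ are given as lists of monomials and have degree at most $d$, where $d\ge1$. Each coefficient is either a rational constant or a fresh independent draw from an explicitly listed finite distribution with rational values and probabilities. We write $x_i(n)$ for the value of $x_i$ after $n$ iterations.

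**Definition 1 (Additive and one-coin loops).** A loop is *additive* if, for each $i$, either $a_i=b_i=0$ or $a_i=b_i=1$. It is a *one-coin* loop if its first update is $f:=1\,[1/2]\,0$ and it has no other randomness.

*Example 1.* All loops of Fig. 1 are additive. Loop (A) is a one-coin loop with $d=2$, and loop (C) has $d=1$.

**Analysis Tasks.** We consider three problems.

- *Evaluation:* given a loop, $k$ and $n$, compute $E[x_m(n)^k]$.
- *Generation:* given an additive loop and $k$, list the coefficients of the polynomial in $n$ that equals $E[x_m(n)^k]$ for all $n\ge1$.
- *Checking:* given an additive loop, decide whether $E[x_m(n)]\le0$ for all $n\ge1$. Here $k=1$.

We denote by $L$ the bit length of the input, with $k$ and $n$ written in unary. The next theorem shows in particular that generation is well defined.

**Theorem 1 (Upper bound).** *Let $S=(2d)^mL$. Evaluation takes time $B\cdot S^{O(1)}$. For additive loops, $E[x_m(n)^k]$ agrees for $n\ge1$ with a polynomial in $n$ of bit size $S^{O(1)}$, and generation and checking take time $B\cdot S^{O(1)}$. For deterministic additive loops, all three tasks take time $S^{O(1)}$.*

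*Proof.* For a polynomial $F$, let $K_iF$ be its expected value after update $i$, as a function of the state before that update. With $K=K_1\cdots K_m$ we have $E[F(x(n))]=(K^nF)(x(0))$.

Give $x_i$ weight $d^{i-1}$ and put $D=kd^{m-1}$. Let $V$ be the span of the monomials of weight at most $D$. Then $x_m^k\in V$ and
$$\dim V\le\prod_i(kd^{m-i}+1)\le2^mB.$$
Split each branch into an assignment $x_i:=\xi x_i$, followed by assignments $x_i:=x_i+\xi\mu$, one for each monomial $\mu$ of the branch. The coefficients $\xi$ are independent, and $\mu$ has weight at most $d^{i-1}$. The operator of each such assignment therefore sends a monomial of $V$ to a combination of at most $D+1$ monomials of $V$. Its coefficients have the form $\binom\alpha jE[\xi^j]$ with $j\le\alpha\le D$.

To compute $K^nx_m^k$ we apply $O(L^2)$ such operators. Each has a common denominator and numerators of $(DL)^{O(1)}$ bits, so all intermediate numbers have $(DL)^{O(1)}$ bits. This proves the bound for evaluation.

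Now let the loop be additive, and give $x_i$ the new weight $\omega_i=1+d+\dots+d^{i-1}$. The monomials of $P_i$ and $Q_i$ have weight less than $\omega_i$. The image of $K$ involves only variables with $a_i=1$. On polynomials in these variables, $K-1$ strictly lowers the weight. Thus $(K-1)^{W+1}Kx_m^k=0$ for $W=k\omega_m\le mD$, and
$$K^nx_m^k=\sum_{j=0}^{W}\binom{n-1}{j}(K-1)^jKx_m^k\qquad(n\ge1).$$
We obtain the closed form by evaluating at $n=1,\dots,W+1$ and interpolating. Checking then reduces to real root isolation, which takes time polynomial in the size of the closed form. For a deterministic loop, the values can be obtained by running the loop, with the same bound on their bit size. ∎

## 4 Lower Bounds for One-Coin Loops

Our main result shows that the factor $B$ in Theorem 1 is necessary.

**Theorem 2 (Optimality).** *Assume SETH, let $0<\varepsilon<1$, and restrict the input to additive one-coin loops.*

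*(a) For each fixed $d\ge2$ and $k=1$, none of evaluation, generation and checking can be done in time $B^{1-\varepsilon}L^{O(1)}$.*

*(b) For each fixed $d\ge2$ and each fixed integer $\gamma\ge1$, the same holds for evaluation and generation with $k=d^{\gamma m}$.*

*(c) For $k=1$ and unbounded $d$, none of the three tasks can be done in time $F(m)\,B^{1-\varepsilon}L^{O(1)}$, for any function $F$.*

*Assuming only ETH, none of the three tasks can be done in time $2^{o(m^2)}L^{O(1)}$ for $d=2$ and $k=1$.*

Part (b) shows that the two factors $k^m$ and $d^{m(m-1)/2}$ must be multiplied. The theorem follows from a reduction that needs no complexity assumption.

**Proposition 2 (Reduction).** *Fix $\kappa$, $\gamma\ge0$ and $0<\varepsilon<1$. There is an $m_0$ with the following property. Let $m\ge m_0$, $d\ge2$ and $1\le k\le d^{\gamma m}$, and let $\varphi$ be a $\kappa$-sparse formula with $N\le(1-\varepsilon)\log B(m,d,k)$ variables. In time polynomial in $m,d,k$, one can construct a unary number $n_0\ge1$ and an additive one-coin loop of degree at most $d$ with at most $m-2$ variables. They include a counter $t$ with $t(n)=n$ and a variable $s$ with*
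$$E[T_k(s(n_0))]\ge6\ \text{ if $\varphi$ is satisfiable},\qquad E[T_k(s(n_0))]\le2\ \text{ otherwise}.$$

*Proof of Theorem 2.* Suppose that a faster algorithm exists. Fix any $\kappa$, and apply Proposition 2 with $\varepsilon/4$ in place of $\varepsilon$. Insert unused variables where needed, so that the loops below have exactly $m$ variables.

For $k=1$, append the updates
$$o:=(t-n_0)\,s;\qquad x_m:=s-3-o^2 .$$
For $n\ge1$ with $n\ne n_0$, we have $x_m(n)\le s(n)-3-s(n)^2<0$. At $n=n_0$, the expected value of $x_m$ is positive if and only if $\varphi$ is satisfiable. Hence each of the three tasks decides $\varphi$.

For $k>1$, the polynomials $(x+j)^k$ with $0\le j\le k$ form a basis of the polynomials of degree at most $k$. Express $T_k$ in this basis. Then $E[T_k(s(n_0))]$ is a known linear combination of the $k$th moments of the $k+1$ loops obtained by appending $x_m:=s+j$.

In both cases, the number of calls, their input lengths and all remaining work are bounded by $d^{O(m)}$. By Theorem 1, this includes evaluating a generated closed form.

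For (a) and (b), take the least $m\ge m_0$ with $N\le(1-\varepsilon/4)\log B$. Since $\log B$ is a quadratic polynomial in $m$, we get $m=O(\sqrt N)$ and
$$\log B=(1+o(1))\,N/(1-\varepsilon/4).$$
Since $(1-\varepsilon)/(1-\varepsilon/4)\le1-3\varepsilon/4$, the total time $B^{1-\varepsilon}d^{O(m)}$ is $O(2^{(1-\varepsilon/2)N})$. This holds for every $\kappa$ and contradicts SETH. Likewise, a running time of $2^{o(m^2)}L^{O(1)}$ would be $2^{o(N)}$ and contradict ETH.

For (c), fix $m\ge m_0$ and take the least $d\ge2$ with $N\le(1-\varepsilon/4)\log B$. The same estimate for $\log B$ holds, and the total time is $O(B^{1-\varepsilon+O(1/m)})$. If the fixed $m$ is large enough, this is again $O(2^{(1-\varepsilon/2)N})$. ∎

The rest of this section proves Proposition 2. Asymptotic notation refers to $m\to\infty$. It is uniform in $d$, $k$ and $\varphi$, with constants that may depend on $\kappa,\gamma,\varepsilon$.

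**Idea of the Construction.** The coin selects vectors from the lists of Lemma 1, and the loop adds them up in *registers*. A chain of Chebyshev polynomials then tests whether the sum is zero. A register followed by $i$ links of the chain is tested with degree about $kd^i$, so it can hold about $\log k+i\log d$ bits. These capacities add up to $\log B$.

To reach this total, almost every variable must be both a register and a link of the chain. We therefore store the sums at a tiny scale $\delta$. At that scale the non-linear terms hardly disturb the sums. The test signal has size about 1, so the sums hardly disturb it either.

**Parameters.** Put $g=\lfloor\sqrt{m-m^{4/5}}\rfloor$ and $r=g^2$. For $1\le j\le g$, *block* $j$ consists of the indices $(j-1)g<i\le jg$. Let $C$ be the constant of Lemma 1, and set
$$\rho_j=kd^{\,r-jg}\quad(0\le j\le g),\qquad R_i=\max\{1,\lfloor\rho_j/(gCN)\rfloor\}\quad(i\text{ in block }j).$$
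We have $N\le\log B=O(m^2\log d)$ and $r=(1-o(1))m$. Therefore
$$\sum_i\log R_i\ \ge\ r\log k+\frac{r(r-g)}2\log d-r\log(2gCN)=(1-o(1))\log B .$$
For large $m$ this exceeds $(1-\varepsilon^2)\log B+Cm\ge(1+\varepsilon)N+Cr$, so Lemma 1 applies. Concatenate its lists into $v(1),\dots,v(\ell)$. Put $n_0=\ell+1$ and $v(n_0)=0$.

Let $h$ be the least integer with $d^h\ge2\ell+8$, so that $h=O(\log m)$. Finally, set
$$\theta=\ln(1+1/\rho_0),\qquad H=3^{d^h},\qquad \Lambda=m\,\ell\,\rho_0\,dk\,(3H)^{d+k},\qquad\delta=\Lambda^{-(2m+10)} .$$
The numbers $\cosh\theta$ and $\delta$ are rational, with bit size polynomial in $m,d,k$. We also have $1/2\le\rho_0\theta\le1$.

**Tables.** All variables start at 0. The loop body begins with $f:=1\,[1/2]\,0$ and $t:=t+1$. It then computes a bounded number of *tables*, which are variables whose values for $t=1,\dots,n_0$ are prescribed integers:

- $\mathsf{last}$ is 1 if $v(t)$ ends one of the lists, and 0 otherwise;
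- $\mathsf{save}$ is 1 if $t=\ell$, and 0 otherwise;
- $\mathsf{go}$ is 1 if $t=n_0$, and 0 otherwise;
- one table holds $v_0(t)$;
- $C$ pairs $(\pi_c,\nu_c)$ hold the positions and values of the non-zero entries among $v_1(t),\dots,v_r(t)$, padded with $(1,0)$.

By interpolation, each table is a polynomial in $t$ of degree at most $\ell$. If $d\ge\ell$, one update computes it.

Otherwise $d<\ell=O(m^2\log d)$, which forces $\ell=O(m^2\log m)$. Put $p=\lceil(\ell+1)^{1/3}\rceil=O(m^{3/4})$. With $O(p)$ quadratic updates we compute $t^a$, $t^{pa}$ and $t^{p^2a}$ for $0\le a<p$. A table has the form $\sum_{a<p}t^{p^2a}F_a(t)$ with $\deg F_a<p^2$. Each $F_a(t)$ is a quadratic polynomial in the computed powers, so $p+1$ further updates suffice.

Next, let $\chi_i$ be the polynomial of degree less than $r=g^2$ that is 1 at $i$ and 0 on the rest of $\{1,\dots,r\}$. For $1\le t\le n_0$,
$$f\,v_i(t)=\sum_{c=1}^Cf\,\nu_c\,\chi_i(\pi_c).$$
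With $O(g)$ quadratic updates we compute $f\nu_c\pi_c^{\,a}$ and $\pi_c^{\,ga}$ for all $c$ and $0\le a<g$. Every $f\,v_i(t)$ is now a quadratic polynomial in existing variables and needs no variable of its own.

**The Loop.** The body continues with the following updates. Here $\hat y_i$ denotes the variable updated immediately before $y_i$. It is $s_{j-1}$ if $i$ is the first index of block $j$, and $y_{i-1}$ otherwise.

1. $y_0:=y_0+f\,v_0(t)$
2. $\mathsf{bal}:=\mathsf{bal}+f-\mathsf{last}$; $\quad\mathsf{dev}:=\mathsf{last}\cdot\mathsf{bal}$; $\quad\mathsf{err}:=\mathsf{err}+\mathsf{dev}^2$
3. $q_0:=\mathsf{err}+y_0^2$; $\quad z_0:=z_0+\mathsf{save}\cdot q_0$
4. $w_0:=\mathsf{go}\cdot(1-z_0/\rho_0^2)$; $\quad s_0:=w_0\cosh\theta$
5. For $j=1,\dots,g$, written out in order:
   - for each $i$ in block $j$:
     $$y_i:=y_i+\delta f\,v_i(t)+T_d(\hat y_i)-(1-\mathsf{go})\big(T_d(0)+T_d'(0)\,\hat y_i\big)$$
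   - $q_j:=\delta^{-2}\sum_{i\text{ in block }j}y_i^2$; $\quad z_j:=z_j+\mathsf{save}\cdot q_j$
   - $w_j:=\mathsf{go}\cdot(1-z_j/\rho_j^2)$; $\quad s_j:=w_j\,y_{jg}$
6. $h$ further variables, each assigned $T_d$ of its predecessor. The last one is $s$.

This is an additive one-coin loop of degree at most $d$, and it can be constructed in polynomial time. It has $r+O(m^{3/4})$ variables, which is at most $m-2$ for large $m$.

**Correctness.** Fix the outcomes $f(1),f(2),\dots$ of the coin. Define the integers
$$Y_i(n)=\sum_{\tau=1}^nf(\tau)v_i(\tau),\qquad Z_0=\mathsf{err}(\ell)+Y_0(\ell)^2,\qquad Z_j=\sum_{i\text{ in block }j}Y_i(\ell)^2 .$$
We have $\mathsf{err}(\ell)=0$ exactly when the coin selects one vector from each list. Call the run *accepting* if $Z_0=\dots=Z_g=0$. By Lemma 1, an accepting run exists if and only if $\varphi$ is satisfiable.

For $i$ in block $j$ and $n\le\ell$, we have $|Y_i(n)|\le\ell(R_i-1)\le\rho_j/g$. Also $Z_0\le\ell^3+C^2\ell^2\le\rho_0^2$ for large $m$. Hence
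$$0\le Z_j\le\rho_j^2\qquad(0\le j\le g).\tag{1}$$

The *chain* is the sequence of variables $s_0,y_1,\dots,y_g,s_1,y_{g+1},\dots,s_g,\dots,s$. Its *ideal values* are those it would take in iteration $n_0$ if we had $y_i(\ell)=0$ for all $i\ge1$ and $z_j(\ell)=Z_j$ for all $j$. Marking them with a bar, we have
$$\bar s_0=\Big(1-\frac{Z_0}{\rho_0^2}\Big)\cosh\theta,\qquad\bar s_j=\Big(1-\frac{Z_j}{\rho_j^2}\Big)T_{d^g}(\bar s_{j-1}),\qquad\bar s=T_{d^h}(\bar s_g).$$

**Lemma 2 (Zero test).** *In an accepting run, $T_k(\bar s)\ge2^{\ell+3}$. In every other run, $|T_k(\bar s)|\le1$. All ideal values of the chain have absolute value at most $H-1$.*

**Lemma 3 (Stability).** *In every run, $|T_k(s(n_0))-T_k(\bar s)|\le1$.*

*Proof of Proposition 2.* If $\varphi$ is unsatisfiable, the two lemmas give $T_k(s(n_0))\le2$ in every run. If $\varphi$ is satisfiable, the run is accepting with probability at least $2^{-\ell}$. The quantity $T_k(s(n_0))+2$ is always non-negative, and it is at least $2^{\ell+3}$ in accepting runs. Its expected value is therefore at least 8. ∎

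It remains to prove the two lemmas.

*Proof of Lemma 2.* As long as the $Z_j$ met so far are zero, the ideal value after $i$ applications of $T_d$ is $\cosh(d^i\theta)$. Since $i\le r+h$, this is at most $\cosh(d^h)\le H-1$. In an accepting run,
$$T_k(\bar s)=\cosh(d^h\rho_0\theta)\ge\cosh(\ell+4)\ge2^{\ell+3}.$$
Otherwise, let $j$ be the first index with $Z_j\ge1$. We have $d^{jg}\theta\le1/\rho_j\le1$, and $\cosh x\le1+x^2$ on $[0,1]$. Together with (1), this gives
$$0\le\bar s_j=(1-Z_j/\rho_j^2)\cosh(d^{jg}\theta)\le(1-\rho_j^{-2})(1+\rho_j^{-2})\le1 .$$
Every later step applies a Chebyshev polynomial or, by (1), multiplies by a number in $[0,1]$. Both operations preserve $[-1,1]$. ∎

*Proof of Lemma 3.* Note that $\Lambda$ is at least each of $12,m,\ell,\rho_0,3^d$ and $H$. It is also a Lipschitz constant for $T_d$ and $T_k$ on $[-H,H]$.

We first show, by induction in the order of execution, that
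$$|y_i(n)-\delta Y_i(n)|\le4n\Lambda^3\delta^2\qquad(1\le i\le r,\ 0\le n\le\ell).\tag{2}$$
Inequality (2) implies $|y_i(n)|\le2\Lambda\delta\le1$. In iterations $n\le\ell$ we have $\mathsf{go}=0$, so all $s_j$ vanish. Thus $|\hat y_i|\le2\Lambda\delta$ when $y_i$ is updated. Besides $\delta fv_i(t)$, the update adds only the terms of $T_d(\hat y_i)$ of degree at least 2. Their sum is at most $3^d\hat y_i^2\le4\Lambda^3\delta^2$ in absolute value. This proves (2).

Put $\eta=\Lambda^7\delta$, so that $|y_i(\ell)|\le\eta$ for $i\ge1$. By (2),
$$|y_i(\ell)/\delta-Y_i(\ell)|\le4\Lambda^4\delta,\qquad|y_i(\ell)/\delta+Y_i(\ell)|\le3\Lambda .$$
Since $z_j(n_0)=q_j(\ell)$, we get $|z_j(n_0)-Z_j|\le12g\Lambda^5\delta\le\eta$. So $w_j(n_0)$ is within $\eta$ of $1-Z_j/\rho_j^2$.

Now follow the chain through iteration $n_0$, and treat the application of $T_k$ as one more step. There are at most $m$ steps, and $s_0$ has exactly its ideal value. Suppose that the current value has error $\Delta\le1$. By Lemma 2, it lies in $[-H,H]$. The next error is then at most

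- $\Lambda\Delta+\eta$ at a register,
- $\Delta+H\eta$ at a multiplication by $w_j$,
- $\Lambda\Delta$ at the remaining steps.

Each bound is at most $\Lambda(\Delta+\eta)$. By induction, the error after $i\le m$ steps is at most $(2\Lambda)^i\eta\le\Lambda^{2m+7}\delta\le1$. ∎

## 5 Lower Bounds for Affine Loops

Section 4 relies on non-linear updates. We now show that, when coefficients may be random, the factor $k^m$ is needed without them.

**Theorem 3 (Affine loops).** *Assume SETH. There is an absolute constant $c$ such that the following holds for every fixed $m\ge c+5$. For loops of the form of Fig. 1(C) with $m$ variables, neither evaluation nor generation can be done in time $O(k^{m-5})$, even on inputs with $L\le k^c$.*

On these inputs, Theorem 1 gives time $O(k^{m+c'})$ for an absolute constant $c'$. In the proof, the vector sum is stored in the exponents of monomials instead of the values of variables.

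*Proof.* Put $r=m-4$ and $p=r+2$, so that Fig. 1(C) has $m$ variables. Fix any $\kappa$, and let $\varphi$ be $\kappa$-sparse with $N$ variables. Apply Lemma 1 with $\varepsilon=1/r$ and
$$R_1=\dots=R_r=R=2^{\lceil(r+1)N/r^2\rceil+C}.$$
Then $2^M\le R$ and $C<R$.

**Removing the lists.** For $1\le J\le\ell$, suppose that the $J$th vector $v$ lies in list number $j$. Define
$$u(J)=(R+v_0,\dots,R+v_r,\,2^{j-1}),\qquad u^*=(MR,\dots,MR,\,2^M-1).$$
These vectors lie in $\mathbb N^p$. A sum of at most $M$ powers of two equals $2^M-1$ only if it uses each of $1,2,\dots,2^{M-1}$ once. Hence $\varphi$ is satisfiable if and only if $u^*$ is a sum of at most $M$ vectors $u(J)$, with repetitions allowed.

**Tagging the vectors.** Put $U=(p+M)\ell^2+1$, and for $1\le i\le p$ define
$$\mathrm{tag}(J)=1+JU+J^2U^2,\qquad w_i(J)=U^3u_i(J)+\mathrm{tag}(J).$$
Adding at most $p+M$ tags causes no carry in base $U$. Let
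$$A_i=\{0\}\cup\{w_i(J):1\le J\le\ell\},\qquad A_0=\{0\}\cup\Big\{\sum_iw_i(J):1\le J\le\ell\Big\}.$$
Call a vector *admissible* if it lies in $A_1\times\dots\times A_p$ and the sum of its entries lies in $A_0$.

The admissible vectors are exactly 0 and the vectors $w(J)$. To see this, suppose that the non-zero entries are $w_i(J_i)$ and that they sum to $\sum_iw_i(J)$. Comparing the three lowest digits in base $U$ shows that all $p$ entries are non-zero, that $\sum_iJ_i=pJ$, and that $\sum_iJ_i^2=pJ^2$. Hence $\sum_i(J_i-J)^2=0$.

For $0\le\tau<U^3$, define $\beta_i=U^3u_i^*+\tau$. Division with remainder by $U^3$ shows that $\varphi$ is satisfiable if and only if, for some $\tau$, the vector $\beta$ is a sum of $M$ admissible vectors. We try all $N^{O(1)}$ values of $\tau$. For each one we put $k=\sum_i\beta_i$, so that $R\le k\le R\cdot N^{O(1)}$.

**Signed distributions.** For a set $A\subseteq\mathbb N$ containing 0, a Vandermonde system determines a rational signed measure $\mu_A$ on $\{0,\dots,k\}$ with the following moments: for $0\le j\le k$, the $j$th moment is 1 if $j\in A$ and 0 otherwise. In particular, its total mass is 1.

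In Fig. 1(C), formally draw $\xi$ from $\mu_{A_0}$, each $\eta_i$ from $\mu_{A_i}$, and each $\zeta_i$ from $\mu_{\{0,\beta_i\}}$. Expected values are then finite sums against the product measure. We have
$$x(M)^k=\sum_{\alpha}\frac{k!}{\prod_{i,n}\alpha_{in}!}\ \prod_i\zeta_i(M)^{\sum_n\alpha_{in}}\ \prod_n\xi(n)^{\sum_i\alpha_{in}}\ \prod_{i,n}\eta_i(n)^{\alpha_{in}},$$
where $\alpha$ ranges over the $p\times M$ matrices over $\mathbb N$ whose entries sum to $k$.

A term contributes its multinomial coefficient if every column of $\alpha$ is admissible and every row $i$ sums to 0 or $\beta_i$. Otherwise it contributes 0. Since $k=\sum_i\beta_i$, the row condition forces every row $i$ to sum to $\beta_i$. So the formal expected value is non-zero exactly when $\beta$ is a sum of $M$ admissible vectors.

**Returning to probabilities.** Replace each signed measure $\mu$ by $(1-\lambda)\nu+\lambda\mu$, where $\nu$ is uniform on $\{0,\dots,k\}$. Let $W$ be the largest absolute weight of any of the signed measures. For $0\le\lambda\le1/(1+(k+1)W)$, all the new measures are probability distributions.

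The value $E[x(M)^k]$ is linear in the distribution of each of the $M(2p+1)$ draws. It is therefore a polynomial in $\lambda$ of degree at most $M(2p+1)$. We compute it at $M(2p+1)+1$ equally spaced points of the above interval and extrapolate to $\lambda=1$.

**Running time.** This decides $\varphi$ with $N^{O(1)}$ calls to evaluation or generation. For fixed $m$ we have $N=O(\log k)$. Hence, for large $N$, the input length and the work accompanying each call are at most $k^c$, with $c$ absolute. If $m\ge c+5$ and each call takes time $O(k^{m-5})$, the total time is
$$R^{\,r-1}N^{O(1)}=2^{(1-1/r^2)N}N^{O(1)} .$$
Since $r$ does not depend on $\kappa$, this contradicts SETH. ∎

## 6 Related Work

Prob-solvable loops, their moment recurrences and the quantity $B$ are due to [2]. Theorem 1 is a cost analysis of that method. The Polar tool [10] extends the approach to a larger class of loops. That class contains the loops of Section 4, so Theorem 2 applies to it as well. A similar closure of monomials, with upper bounds on its cost, is given in [6] for stochastic differential equations.

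The closest earlier hardness result that we know of follows from [3], which encodes Bayesian networks as Prob-solvable loops and thereby transfers the NP-hardness of inference. That encoding uses at least one variable per node. Networks with $m$ binary nodes can be solved in time $2^{O(m)}$, so they cannot yield a quadratic exponent. We are not aware of an earlier lower bound that matches $B$ for evaluation, for checking, or for generating short closed forms.

Other hardness results concern richer programs. Expected outcomes of general probabilistic programs are classified in the arithmetical hierarchy in [9]. Strongest polynomial moment invariants are uncomputable with branching, and Skolem-hard with unrestricted polynomial updates [11]. Our bounds hold inside the class where the analysis is fully automatic.

Several ingredients of our proofs are borrowed. Lemma 1 follows Abboud, Bringmann, Hermelin and Shabtay [1]. Enforcing equality through sums and sums of squares, there and in our tags, goes back to Behrend [4]. The tables use the evaluation scheme of Paterson and Stockmeyer [13]. Detecting zero through the growth of Chebyshev polynomials is familiar from Nisan and Szegedy [12], and reductions by interpolation from Valiant [14]. What we add is the use of the same variables for storage and for amplification, which gives the exact constant in the exponent, and the encoding of vector sums in the moments of affine loops.

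## 7 Conclusion

Under SETH, the bound $k^md^{m(m-1)/2}$ of [2] cannot be replaced by any fixed smaller power of it. For $d\ge2$, this holds with a single fair coin per iteration and with closed forms far shorter than the bound. For affine loops with random coefficients, the exponent of $k$ is optimal up to an additive constant.

Our one-coin loops take very large values on rare runs, so the results do not exclude fast additive approximation for bounded variables. We leave open whether Theorem 3 holds with fair coins only, and whether checking an equality invariant is as hard as checking an inequality.
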